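# Adam's Speed and SGD's Generalization Are Incompatible on Worst-Case Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive gradient methods often fit training data faster than stochastic gradient descent (SGD), and they can generalize worse. Many optimizers have been designed to combine the two advantages. We show that this goal is unattainable in the worst case. We construct least-squares classification problems with $n$ examples on which SGD attains small test error in $O(1)$ steps and keeps it forever, while full-batch, undamped AdaGrad, RMSProp, and Adam attain any fixed small training loss in $O(1)$ steps. Yet every algorithm that attains such a loss using $o(n/\log n)$ products with the data matrix and its transpose has, with high probability, test error at least one half minus an arbitrarily small constant. We prove analogous statements, counted in epochs, for zero-respecting methods of any batch size and for arbitrary algorithms with bounded memory. We also determine the worst-case price of speed in the matrix-product model. Fast fitting multiplies the test loss by $\Theta(\kappa)$, where $\kappa$ is a condition number in the $\ell_\infty$ geometry, and running SGD first and Adam last attains this factor.

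## 1 Introduction

AdaGrad [11], RMSProp [27], and Adam [15] are popular because they reduce the training loss quickly. Wilson et al. [29] showed that they can also find poor solutions. They gave a least-squares problem on which these three methods predict no better than a constant classifier while SGD makes no errors. They also observed networks on which adaptive methods reach a lower training loss than SGD together with worse test performance.

A common response has been to treat this gap as a defect of the update rule. SWATS [14], AdaBound [16], Padam [6], and AdaBelief [32] all aim to train like Adam and generalize like SGD. A counterexample for three particular algorithms says nothing about whether this aim can be met. Is the overfitting caused by the way adaptive methods obtain their speed, or can the speed itself force it?

In this paper, we show that speed itself can force it. In our problems, learning is easy: SGD reaches small test error in a constant number of steps. Fitting is also easy: full-batch adaptive methods reach any fixed small training loss in a constant number of steps. Both can be achieved together, because SGD eventually converges to an interpolant with vanishing test error. But achieving both takes $\Omega(n/\log n)$ gradient evaluations, whatever the algorithm. A method that fits the data sooner does essentially no better than a coin flip on new data.

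Counting gradient evaluations is weak when batches are small, so we prove two further versions that count epochs. One covers all zero-respecting methods, including the optimizers named above when started at zero, and holds for $o(n/\log^2 n)$ epochs. The other covers all algorithms with $n^{3/2}$ bits of memory, on a problem with at most $n^{5/4}$ parameters. It holds for polynomially many epochs in a fixed order and for logarithmically many epochs under reshuffling.

Finally, we bound the damage from above. If a problem has $\ell_\infty$ condition number $\kappa$, Adam can finish a fit begun by SGD while inflating the loss on new data by a factor $O(\kappa)$. Our construction shows that this factor is optimal.

All of our results concern linear models with the squared loss, and the lower bounds use constructed distributions.

## 2 Background

Let $X\in\mathbb R^{n\times d}$ and $y\in\{0,1\}^n$ hold $n$ independent examples from a distribution $\mathcal D$. Write
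$$R_S(w)=\tfrac1n\|Xw-y\|^2,\qquad R_{\mathcal D}(w)=\mathbb E(\langle w,x\rangle-y)^2,\qquad \rho=\sqrt{R_S},\qquad f=\tfrac12R_S .$$
The test error $\operatorname{err}(w)$ is the probability that thresholding $\langle w,x\rangle$ at $1/2$ gives the wrong label. Unmarked norms are Euclidean or operator norms. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

SGD averages the gradient over a fresh, uniformly random batch at each step. Batch size $n$ gives gradient descent (GD). As in [29], we analyze the adaptive methods with full gradients $g_t=\nabla f(w_t)$ and no damping constant. They take the coordinatewise form
$$w_{t+1}=w_t-\alpha_t\,\bar g_t/h_t,\qquad 0/0:=0 .$$
With $\pi_{ti}(\beta)=(1-\beta)\beta^{t-i}/(1-\beta^{t+1})$ and sums over $0\le i\le t$, the settings are as follows.

| | AdaGrad | RMSProp | Adam |
|---|---|---|---|
| $\bar g_t$ | $g_t$ | $g_t$ | $\sum_i\pi_{ti}(\beta_1)g_i$ |
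| $h_t^2$ | $\sum_i g_i^2$ | $\sum_i\pi_{ti}(\beta_2)g_i^2$ | $\sum_i\pi_{ti}(\beta_2)g_i^2$ |
| $\alpha_t$ | $\alpha$ | $\alpha(1-\beta_2^{t+1})^{-1/2}$ | $\alpha$ |

We assume $0\le\beta_1<\sqrt{\beta_2}<1$, with $\beta_1=0$ for RMSProp. The usual defaults satisfy this.

Our lower bounds apply to randomized algorithms under any one of four *budgets*.

- **(Q) Queries.** The algorithm knows $y$ and adaptively computes $o(n/\log n)$ products of $X$ or $X^T$ with vectors of its choice. It is otherwise unrestricted. A gradient on any batch costs two products.
- **(Z) Zero-respecting methods** [5]. A sequence of batches of arbitrary sizes is chosen independently of the data, for a total of $o(n/\log^2 n)$ epochs. Each step evaluates the gradients of the examples in the next batch at one point. That point, and the final output, may be nonzero only in coordinates where an earlier gradient was nonzero.
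- **(M1) Bounded memory, fixed order.** The algorithm reads examples one at a time and keeps at most $n^{3/2}$ bits between them. Its output is a function of its final memory and its random bits. It makes at most $n^{1/20}$ passes, all in the same data-independent order.
- **(M2) Bounded memory, reshuffling.** This is (M1) with at most $\frac1{50}\log_2n$ passes, each in its own data-independent order.

### 2.1 Related Work

The closest work is that of Wilson et al. [29], and we borrow their idea of adding features that serve only to memorize. Zou et al. [33] and Tang et al. [26] prove gaps between full- or large-batch Adam and gradient methods for two-layer networks. Agarwal et al. [1] and Vasudeva et al. [28] give problems on which adaptive methods generalize better. Each of these results analyzes specific update rules.

Chen, Jin, and Yu [7] show that fast convergence limits the uniform stability of any algorithm. Instability removes one route to a generalization bound, but it does not imply large test error. Amir et al. [3] show that full-batch methods need more iterations than SGD to generalize on certain nonsmooth convex problems. In our problems, even GD generalizes after $O(1)$ steps, and the hard task is to generalize while fitting.

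Our hardness proofs build on known ideas. The chain in Section 4.1 is Nesterov's [18], used in the spirit of the finite-sum bounds of Woodworth and Srebro [30]. Section 4.2 is a two-sided variant of the Gaussian conditioning arguments in [4, 25]; see [10, 23] for recent bounds on solving linear systems. Memory lower bounds for regression were studied by Sharan, Sidford, and Valiant [24]. Ours combines pointer chasing [19], the ordering argument of Alon and Maass [2], and Campbell's random product formula [8]. The use of $\ell_\infty$ smoothness to explain the speed of Adam follows [31].

## 3 The perils of fitting quickly

Our main result says that *a small training loss, reached early, can by itself imply a large test error.*

**Theorem 3.1.** *Fix $\varepsilon\in(0,1/4]$ and one of the four budgets. There are randomly generated distributions $\mathcal D_n$ on $\mathbb R^d\times\{0,1\}$, each fit exactly by a linear predictor, with $d\le\operatorname{poly}(n)$, and with $d\le n^{5/4}$ for large $n$ under (M1) and (M2), such that the following hold.*

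1. *W.h.p. over $\mathcal D_n$ and the sample, SGD started at zero with step size $1/4$ and any batch size satisfies*
$$\mathbb E\operatorname{err}(w_t)\le\varepsilon+2(15/16)^t+o(1)\quad\text{uniformly in }t .$$
*It converges almost surely to a point with $R_S=0$ and test error $o(1)$.*
2. *For every fixed $\tau>0$, w.h.p. each of full-batch, undamped AdaGrad, RMSProp, and Adam, started at zero with a suitable constant $\alpha$, reaches $R_S\le\tau$ within a number of steps that does not depend on $n$.*
3. *For every algorithm within the budget, w.h.p. its output $w$ satisfies*
$$R_S(w)\le\varepsilon/64\quad\Longrightarrow\quad\operatorname{err}(w)\ge\tfrac12-\varepsilon .$$

The randomness in $\mathcal D_n$ prevents an algorithm from having the answer built in. By averaging, each algorithm also fails on some fixed sequence of distributions. Budget (Q) is optimal up to the logarithm, since $n$ products reveal $X$ and hence the limit of SGD.

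We prove parts 1 and 2 in this section and reduce part 3 to a problem in linear algebra, which Section 4 shows to be hard.

### 3.1 A generative model

The model is built around a *constraint system*. This is a random vector $\xi\in\mathbb R^{k+1}$, with coordinates numbered from $0$, together with a vector $z$ such that $z_0=1$ and $\langle\xi,z\rangle=0$ almost surely. It comes with deterministic parameters $\gamma\in(0,1]$ and $\zeta,\Lambda\ge1$. Set
$$s=\frac1{\log n},\qquad\theta=\frac{\varepsilon^{3/2}}{26},\qquad B^2=1+\frac{\zeta^2}{s^2\gamma^2},\qquad m=\Big\lceil\frac{\Lambda B^2\log n}{n}\Big\rceil .$$

Each example has a first feature, a middle block in $\mathbb R^{k+1}$, and a last block. The last block consists of $m$ identical copies of $c\phi/m$, where $\phi\sim N(0,I_{4n}/4n)$ is independent noise. Thus $d=k+2+4nm$. There are four types of example, and we call the last three *rare*.

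| Type | Probability | Label $y$ | First feature | Middle block | $c$ |
|---|---|---|---|---|---|
| common | $1-\varepsilon$ | uniform | $y$ | $0$ | $1$ |
| anchor | $\varepsilon/3$ | $1$ | $1$ | $0$ | $\theta$ |
| target | $\varepsilon/3$ | $1$ | $0$ | $s\gamma e_0$ | $\theta$ |
| constraint | $\varepsilon/3$ | $0$ | $0$ | $s\xi$ | $0$ |

The vector $w^\circ=(1,z/(s\gamma),0)$ fits every example. The first feature alone fits everything except the targets, and there are two ways to fit those. One uses the middle block, which requires solving the constraints. The other memorizes them with the last block. The noise is faint on targets, so memorizing them takes large weights, and those weights swamp the predictions on new common examples.

Let $\Xi$ hold the vectors $\xi_i$ of the constraint examples in the sample. Each system we use will satisfy, w.h.p.,
$$\|z\|\le\zeta,\qquad\max_i\|\xi_i\|\le1,\qquad\|\Xi\|^2\le n/k,\qquad\mathbb E\,\xi\xi^T\preceq\Lambda\,\Xi^T\Xi/n. \tag{3.1}$$
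W.h.p. the sample has at least $n/4$ common positives, and the numbers of anchors and of targets each lie in $[\varepsilon n/4,\varepsilon n/2]$. The $n\times4n$ matrix $\Phi$ with rows $\phi_i$ satisfies, w.h.p.,
$$\|\Phi\|\le2,\qquad\|\Phi^Tr\|_1\ge\tfrac12\sqrt n\,\|r\|\quad\text{for all }r. \tag{3.2}$$
The first bound holds because the singular values of a standard Gaussian $N\times q$ matrix, $N\ge q$, lie within $\sqrt q+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [9]. For the second, Gordon's min–max inequality [12] gives
$$\mathbb E\min_{\|r\|=1}\ \max_{b\in\{\pm1\}^{4n}}r^T\Phi b\ \ge\ \sqrt{2/\pi}\sqrt{4n}-\sqrt n>0.59\sqrt n ,$$
and the min–max is a $1$-Lipschitz function of the underlying standard Gaussians. We assume all these events for the rest of this section.

Write $w=(a,v,w')$ according to the three blocks. Let $u$ be the average of the $m$ pieces of $w'$, and put
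$$\tilde v=s\gamma v,\qquad\sigma=\frac{\|u\|}{2\sqrt n}\le\frac{\|w'\|}{2\sqrt{nm}} .$$
The last block adds $c\langle\phi,u\rangle$ to a prediction. On a new example this term is $N(0,c^2\sigma^2)$, and on the sample $\|\Phi u\|/\sqrt n\le4\sigma$.

Let $b^2$ be $1/n$ times the sum of the squared residuals of $(a,v,0)$ over the rare training examples. The counts above, and the triangle inequality with $c\le\theta$ on rare examples, give
$$\frac\varepsilon4(a-1)^2+\frac\varepsilon4(\tilde v_0-1)^2+\frac{\|\Xi\tilde v\|^2}{\gamma^2n}\le b^2,\qquad b\le\rho(w)+4\theta\sigma. \tag{3.3}$$

### 3.2 Non-adaptive methods

Memorization is expensive in the Euclidean norm, so SGD never does much of it.

**Proof of Theorem 3.1(1).** Every training example has $\|x_i\|^2\le5$. For any interpolant $\bar w$, a step of size $1/4$ therefore decreases $\|w_t-\bar w\|^2$ by at least $3/16$ times the mean squared residual on the batch. Hence $\sum_tR_S(w_t)<\infty$ almost surely. The iterates lie in the row span of $X$, so they converge to the minimum norm interpolant.

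Taking $\bar w=w^\circ$ gives $\|w'_t\|\le\|w_t-w^\circ\|\le B$. So every iterate, and the limit, has
$$\sigma\le\sigma_0:=\frac1{2\sqrt{\Lambda\log n}} .$$
At least a quarter of the examples have first feature $1$, and each of them has residual $a-1+c_i\langle\phi_i,u\rangle$. It follows that
$$\mathbb E|a_{t+1}-1|\le\tfrac{15}{16}\,\mathbb E|a_t-1|+\sigma_0,\qquad\text{so}\qquad\mathbb E|a_t-1|\le(15/16)^t+16\sigma_0. \tag{3.4}$$
By Markov's inequality, a new common example is misclassified with probability at most $2|a-1|+2\sigma$. Rare examples have total probability $\varepsilon$, which proves the bound at time $t$.

At the limit $\rho=0$, so $b\le4\sigma_0$. Then (3.1) and (3.3) give $R_{\mathcal D}\le(4/\varepsilon+\Lambda)b^2+\sigma_0^2=O(1/\log n)$. Finally, $\operatorname{err}\le4R_{\mathcal D}$. ∎

### 3.3 Adaptive methods

In the $\ell_\infty$ norm, memorization is cheap. Treating the three blocks separately, (3.1) and (3.2) give
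$$\frac{\|X\Delta\|^2}n\le3\Delta_a^2+3s^2\Big(\Delta_{v_0}^2+\frac{\|\Delta_v\|^2}k\Big)+\frac{12\|\Delta_{w'}\|^2}{nm}=:\sum_jL_j\Delta_j^2\le64\|\Delta\|_\infty^2. \tag{3.5}$$
The coefficients $L_j$ of the middle block sum to at most $9s^2$.

If $r=Xw-y$, then $\|\nabla_{w'}f\|_1=\|\Phi^T(c_ir_i)_i\|_1/n$. The constraint rows of $r$ have norm $s\|\Xi v\|\le2s\sqrt n\|w\|_\infty$, and all other rows have $c_i\ge\theta$. So (3.2) gives
$$\|\nabla_{w'}f(w)\|_1\ge\tfrac\theta2\big(\rho(w)-2s\|w\|_\infty\big). \tag{3.6}$$

The next lemma holds for any least-squares problem.

**Lemma 3.2.** *There are constants $c_0,C>0$, depending only on $\beta_1,\beta_2$, with the following property. Let $0<\mu\le\lambda$ and $0<\delta\le\rho_0=\rho(w_0)$. Suppose that $\|X\Delta\|\le\lambda\sqrt n\|\Delta\|_\infty$ for all $\Delta$. Suppose also that $\|\nabla f(w)\|_1\ge\mu\rho(w)$ whenever $\rho(w)\ge\delta$ and $\|w-w_0\|_\infty\le C\rho_0/\mu$. Then RMSProp and Adam, started at $w_0$ with $\alpha=c_0\mu\delta/\lambda^2$, reach $\rho\le\delta$ within $C(\lambda/\mu)^2\rho_0/\delta$ steps without leaving that ball.*

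**Proof.** We have $(1-\beta)\beta^{t-i}\le\pi_{ti}(\beta)\le\beta^{t-i}$. By Cauchy–Schwarz, $q_t=\bar g_t/h_t$ satisfies
$$\|q_t\|_\infty\le K:=\big[(1-\beta_2)(1-\beta_1^2/\beta_2)\big]^{-1/2}.$$
Since $\alpha\le\alpha_t=O(\alpha)$, each step has $\ell_\infty$ length $O(\alpha)$.

Define the vector $D_t=\sum_i\big(\pi_{ti}(\beta_1)+\sqrt{\pi_{ti}(\beta_2)}\big)|g_i-g_t|$. Coordinatewise, $|\bar g_t-g_t|\le D_t$ and $\big|h_t-|g_t|\big|\le D_t$. Hence
$$g_tq_t\ge\operatorname{sign}(g_t)\,h_tq_t-KD_t=\operatorname{sign}(g_t)\,\bar g_t-KD_t\ge|g_t|-(K+1)D_t .$$
The hypothesis on $X$ gives $\|g_i-g_t\|_1\le\lambda^2\|w_i-w_t\|_\infty=O(\lambda^2\alpha(t-i))$, so $\|D_t\|_1=O(\lambda^2\alpha)$. Expanding the quadratic $f$ now yields
$$f(w_{t+1})\le f(w_t)-\alpha\|g_t\|_1+C_1\lambda^2\alpha^2 ,$$
where $C_1$ depends only on $\beta_1,\beta_2$.

Take $c_0=\min\{1,1/(2C_1)\}$. While $w_t$ lies in the ball and $\rho_t=\rho(w_t)>\delta$, we get $\rho_{t+1}^2\le\rho_t^2-\alpha\mu\rho_t$, and so $\rho_{t+1}\le\rho_t-\alpha\mu/2$. There are at most $2\rho_0/(\alpha\mu)$ such steps. Their total length is $O(\rho_0/\mu)$, so they stay in the ball if $C$ is large enough. ∎

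**Proof of Theorem 3.1(2).** For RMSProp and Adam, we may assume $\sqrt\tau\le\rho(0)\le1$. Apply Lemma 3.2 with $w_0=0$, $\lambda=8$, $\mu=\theta/4$, and $\delta=\sqrt\tau$. Since $s\to0$, its hypotheses follow from (3.5) and (3.6) for large $n$.

For AdaGrad, take $\alpha=1$ and run $T$ steps. Let $J$ be the set of coordinates outside the middle block, and put
$$H_j=\Big(\sum_{t<T}g_{tj}^2\Big)^{1/2},\qquad H=\sum_{j\in J}H_j,\qquad V=\sum_{j\in J}L_j^{3/2}|g_{0j}|^{-1/2}.$$
We first bound $V$. The first coordinate of $g_0$ has magnitude at least $1/4$. Given the types and labels, the $4n$ coordinates of $g_0$ in one piece of the last block are independent centered Gaussians with standard deviation at least $1/(4nm)$. All $m$ pieces are equal. Since $\mathbb E|N(0,1)|^{-1/2}<\infty$, the law of large numbers bounds $V$ by an absolute constant w.h.p.

For each $j\in J$ we have the elementary bounds
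$$\sum_{t<T}\frac{g_{tj}^2}{h_{tj}}\ge H_j,\qquad\sum_{t<T}\frac{g_{tj}^2}{h_{tj}^2}\le1+2\log\frac{H_j}{|g_{0j}|}\le6\Big(\frac{H_j}{|g_{0j}|}\Big)^{1/3}.$$
Every coordinate moves by at most $1$ per step. Summing the quadratic expansions of $f$, and using (3.5) and Hölder's inequality,
$$0\le f(w_T)\le\tfrac12-H+3V^{2/3}H^{1/3}+\tfrac92Ts^2 .$$
So $H$ is bounded by an absolute constant once $Ts^2\le1$. By Cauchy–Schwarz, some $t<T$ has $\|\nabla_{w'}f(w_t)\|_1\le H/\sqrt T$. Then (3.6) gives $\rho(w_t)\le2H/(\theta\sqrt T)+2sT$. This is at most $\sqrt\tau$ for a large constant $T$ and all large $n$. ∎

### 3.4 Fitting without solving overfits

Call a vector $v\in\mathbb R^{k+1}$ a *solution* of the constraints if $v_0\ge1/2$ and $\|\Xi v\|\le\gamma\sqrt n$.

**Lemma 3.3.** *If $R_S(w)\le\varepsilon/64$ and $\tilde v$ is not a solution, then*
$$R_{\mathcal D}(w)\ge\frac{\varepsilon}{1400\,\theta^2}\qquad\text{and}\qquad\operatorname{err}(w)\ge\frac12-\frac\varepsilon2-\frac{13\,\theta}{\sqrt\varepsilon}.$$

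The lemma applies to every weight vector, however it was found. With our choice of $\theta$, the second bound equals $1/2-\varepsilon$.

**Proof.** Since $\tilde v$ is not a solution, the first inequality in (3.3) gives $b\ge\sqrt\varepsilon/4\ge2\rho(w)$. The second then gives
$$\sigma\ge\frac b{8\theta}\ge\frac{\sqrt\varepsilon}{32\,\theta}.$$
The first claim follows from $R_{\mathcal D}\ge(1-\varepsilon)\sigma^2$.

Both $|a-1|$ and $1/2$ are at most $2b/\sqrt\varepsilon$. On a new common example with label $y$, the prediction is $N(ay,\sigma^2)$. Its mean is therefore within $4b/\sqrt\varepsilon\le32\theta\sigma/\sqrt\varepsilon$ of the threshold. The standard Gaussian density is at most $1/\sqrt{2\pi}$, so the prediction is wrong with probability at least $1/2-13\theta/\sqrt\varepsilon$. Multiplying by $1-\varepsilon$ finishes the proof. ∎

The adaptive iterates of Section 3.3 have $\|w\|_\infty=O(1)$, so $\tilde v_0=o(1)$, and they overfit whenever $R_S\le\varepsilon/64$. To prove Theorem 3.1(3), it remains to give, for each budget, a system satisfying (3.1) for which any algorithm within the budget outputs a solution with probability $o(1)$.

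## 4 Solving the Constraints Is Slow

For (Z) and (Q), let $k=\lfloor\varepsilon n/(100\log n)\rfloor$, and let $\xi$ be a uniformly random row of a matrix $A\in\mathbb R^{k\times(k+1)}$ with $\|A\|\le1$. By a Chernoff bound, w.h.p. every row occurs between $\varepsilon n/(6k)$ and $n/k$ times in the sample. The last three conditions of (3.1) then hold with $\Lambda=6/\varepsilon$, and every solution satisfies
$$\|Av\|^2\le6k\gamma^2/\varepsilon. \tag{4.1}$$

### 4.1 Zero-Respecting Methods

Let row $j$ of $A$ be $(e_{j-1}-e_j)/2$. Take $z=(1,\dots,1)$, $\zeta=\sqrt{k+1}$, and $\gamma=\sqrt\varepsilon/(10k)$. If $v_0\ge1/2$ and $v_k=0$, then $\|Av\|^2\ge1/(16k)$ by Cauchy–Schwarz, which contradicts (4.1). So every solution has $v_k\ne0$.

A constraint example with row $j$ has zero gradient whenever $v_{j-1}=v_j=0$. No other type of example touches $v_1,\dots,v_k$. Thus the largest index that may be nonzero advances by at most one per step, and it advances to $j\ge1$ only if the batch contains row $j$.

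To produce a solution, the concatenated batches must therefore contain rows $1,\dots,k$ as a subsequence. These rows come from distinct, independent examples. Over $P$ epochs, a union bound shows that this has probability at most
$$\binom{Pn}{k}\Big(\frac{\varepsilon}{3k}\Big)^k\le\Big(\frac{e\,\varepsilon Pn}{3k^2}\Big)^k ,$$
which is $o(1)$ when $P=o(n/\log^2n)$. This proves Theorem 3.1(3) for (Z). ∎

Large dimension is not essential to the phenomenon. Taking $k=\lfloor n^{1/3}/\log^2n\rfloor$ gives $m=1$ and $d\le5n$ for large $n$, and a zero-respecting method still needs $k$ steps to produce a solution.

### 4.2 Arbitrary Algorithms with Matrix Products

**Lemma 4.1.** *Let $Z$ be a standard Gaussian $k\times(k+1)$ matrix. If $v$ is computed from $T\le k/8$ adaptive products with $Z$ and $Z^T$, then*
$$\mathbb P\big(\|Zv\|<\|v\|/k\big)=O\big(\sqrt{(T+1)/k}\big).$$

**Proof.** We show that the algorithm cannot distinguish $Z$ from a square Gaussian matrix, which has no approximate null vector.

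Fix the algorithm's random bits. By orthonormalizing and adding queries, we may assume that in rounds $t=1,\dots,T+1$ it asks for $Z^Tp_t$ and then $Zq_t$. Here the $p_t$ are orthonormal, the $q_t$ are orthonormal, and $v$ lies in the span of the $q_t$. Once $p_t$ is chosen, use a fixed rule to select a subspace $F_t\supseteq F_{t-1}$ of $\mathbb R^k$, of dimension $2t-1$, containing $p_1,\dots,p_t$ and the answers to $q_1,\dots,q_{t-1}$.

Given the history, the part of $Z$ orthogonal to all earlier queries on both sides is standard Gaussian. The answers therefore have the following conditional laws.

- The answer to $p_t$ is determined along $q_1,\dots,q_{t-1}$ and is standard Gaussian on their orthogonal complement.
- The answer to $q_t$ is determined along $p_1,\dots,p_t$ and is standard Gaussian on the rest of $F_t$. Independently, its component in $F_t^\perp$ has a uniform direction and length distributed as $\chi_{k-2t+1}$.

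Now answer the queries using a standard Gaussian $(k+1)\times(k+1)$ matrix $Z'$ instead. Maintain a linear isometry $\iota$ into $\mathbb R^{k+1}$, extended to $F_t$ by a fixed rule. Answer $p_t$ with $Z'^T\iota p_t$. To answer $q_t$, write $Z'q_t=\iota x+\varrho\,\omega'$, with $x\in F_t$, $\varrho\ge0$, and $\omega'$ a unit vector orthogonal to $\iota F_t$. Draw a uniform unit vector $\omega\in F_t^\perp$, define $\iota\omega=\omega'$, and answer $x+\varrho\,\omega$.

These answers have the conditional laws listed above, except that $\varrho\sim\chi_{k-2t+2}$. The divergence $\mathrm{KL}(\chi_j\|\chi_{j+1})$ is the error of the tangent line to $\log\Gamma$ at $j/2$, evaluated at $(j+1)/2$, and so is $O(1/j)$. By the chain rule and Pinsker's inequality, the two transcripts are within $O(\sqrt{(T+1)/k})$ in total variation.

Write $v=\sum_tc_tq_t$ and form the same combination of the answers to the $q_t$. Its norm is a function of the transcript. It equals $\|Zv\|$ in the first experiment and $\|Z'v\|$ in the second. The lemma follows from the bound $\mathbb P(\sigma_{\min}(Z')\le x)\le2.35\,x\sqrt{k+1}$ of [22], with $x=1/k$. ∎

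Take $A=Z/(3\sqrt k)$, and let $z$ be the null vector of $Z$ with $z_0=1$. Put $\zeta=k$ and $\gamma=k^{-3}$. W.h.p. $\|A\|\le1$, and $\|z\|\le k$ because the null line of $Z$ is uniformly distributed. By (4.1), for large $n$ every solution has
$$\|Zv\|\le\sqrt{54/\varepsilon}\;k^{-2}<\|v\|/k .$$
The types, labels, row indices, and noise vectors of the sample are independent of $Z$. Given these, a product with $X$ or $X^T$ can be computed from one product with $Z$ or $Z^T$. Lemma 4.1 with $T=o(k)$ proves Theorem 3.1(3) for (Q). ∎

### 4.3 Arbitrary Algorithms with Bounded Memory

An algorithm that reads whole examples sees all the data in one epoch, so a different argument is needed. We use constraints that pass a unit vector through a long sequence of hidden rotations. The sample has only slightly more examples than are needed to determine each rotation. This lets two players, who split every epoch between them, each hide an input in directions that the other never observes. A fast algorithm would then let them solve a pointer-chasing problem in too few rounds. Appendix A gives the full proof for (M1) and (M2), which completes Theorem 3.1.

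## 5 The Price of Speed

In our construction, decreasing $\theta$ increases the damage, but it also weakens the speed guarantee for adaptive methods. This connection is unavoidable. Call a distribution and its sample *$\kappa$-conditioned* if there are $0<\mu\le\lambda\le\sqrt\kappa\,\mu$ such that, for all $w$ and $\Delta$,
$$\max\Big\{\tfrac1n\|X\Delta\|^2,\ \mathbb E\langle x,\Delta\rangle^2\Big\}\le\lambda^2\|\Delta\|_\infty^2,\qquad\|\nabla f(w)\|_1\ge\mu\rho(w).$$

**Theorem 5.1.**

1. *Consider any $\kappa$-conditioned problem and any $w_0$ with $R_S(w_0),R_{\mathcal D}(w_0)\le\varepsilon$. For $0<\tau\le\varepsilon/2$, full-batch, undamped Adam or RMSProp, run from $w_0$ with restarts and step size halving, reaches $R_S\le\tau$ in $O(\kappa\log(\varepsilon/\tau))$ steps. Every iterate has $R_{\mathcal D}=O(\kappa\varepsilon)$. The constants depend only on $\beta_1,\beta_2$.*
2. *Fix $\kappa\ge256$ and $\varepsilon\in(0,1/4]$. There are random problems that w.h.p. are $\kappa$-conditioned, and on which GD reaches $R_S,R_{\mathcal D}\le\varepsilon$ in $O(\log(1/\varepsilon))$ steps. For every algorithm within budget (Q), w.h.p. its output satisfies*
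$$R_S\le\varepsilon/64\quad\Longrightarrow\quad R_{\mathcal D}\ge\kappa\varepsilon/400000 .$$

In other words, running SGD until its training and test losses are small, and then finishing with Adam, has the best worst-case test loss among fast methods, up to a constant. This reverses the order of the switch proposed in [14].

**Proof.** For part 1, let $\rho_0=\rho(w_0)$. In stage $j=1,2,\dots$, reset the moment estimates and apply Lemma 3.2 with $\delta=2^{-j}\rho_0$, skipping the stage if this target is already met. Stage $j$ takes $O(\kappa)$ steps and moves $O(2^{-j}\rho_0/\mu)$ in $\ell_\infty$. So every iterate satisfies
$$\sqrt{R_{\mathcal D}(w)}\le\sqrt{R_{\mathcal D}(w_0)}+\lambda\|w-w_0\|_\infty\le\sqrt\varepsilon+O(\sqrt\kappa\,\rho_0).$$

For part 2, use the system of Section 4.2 with two changes: set $\theta=16/\sqrt\kappa$, and give constraint examples $c=\theta$. Inequality (3.5) and Sections 3.2, 3.4, and 4.2 need only $c\le\theta\le1$ on rare examples, so they still apply.

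Now every $c_i\ge\theta$, so (3.2) gives $\|\nabla f\|_1\ge\theta\rho/2$ everywhere. Since $\mathbb E\xi\xi^T\preceq I/k$, the bound (3.5) also holds for $\mathbb E\langle x,\Delta\rangle^2$. The problem is thus $\kappa$-conditioned with $\lambda=8$ and $\mu=\theta/2$.

After a fixed number $t$ of GD steps, $\|v_t\|\le t$, so the middle block changes each prediction by at most $st=o(1)$. By (3.4) and $\sigma\le\sigma_0$, both losses are at most $(15/16)^{2t}+\varepsilon/2+o(1)$. This gives the claim about GD. The lower bound follows from Section 4.2 and the first inequality of Lemma 3.3. ∎

## 6 Conclusion

In the computational models studied here, no optimizer can guarantee both the training speed of adaptive methods and the test error of SGD, even for linear least squares. On our problems, every predictor with small training loss either solves a hard linear system or has test error near one half or worse. An optimizer can avoid overfitting by declining to fit, and it can recover after the budget has passed, but changing its update rule cannot remove the conflict.

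We have not shown that this mechanism explains the gaps observed on real data, and hybrid optimizers may work well there. Our bound for arbitrary bounded-memory algorithms under reshuffling is also only logarithmic. Whether it can be made polynomial, as it is for a fixed order, remains open.

## A Full details of the bounded-memory lower bound from Section 4.3

### A.1 Chasing a vector through rotations

Let $e$ be a fixed unit vector in $\mathbb R^q$, with $q\ge3$. We use the following transportation inequality. Any probability law $\nu$ on $SO(q)$ can be coupled with Haar measure so that the expected squared Frobenius distance is at most $(C/q)\,\mathrm{KL}(\nu\|\mathrm{Haar})$, where $C$ is absolute. It follows from the logarithmic Sobolev inequality on $SO(q)$ ([13]; [17, Chapter 5]) and the Otto–Villani theorem [20].

**Lemma A.1.** *Let $O_1,\dots,O_\ell$ be independent Haar elements of $SO(q)$, and let $x_t=O_t\cdots O_1e$. Alice holds the matrices with even index and Bob holds the others. They share random bits and alternately send $\ell-1$ messages of $M\ge1$ bits each, with Alice first. If $\hat x$ is determined by the messages and the shared bits, then*
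$$\mathbb P\big(\|\hat x-x_\ell\|\le\tfrac12\big)=O\big(\ell^{5/2}\sqrt M/q\big).$$

**Proof.** Fix the shared bits. Put $r=\lceil\sqrt{\ell M}\rceil$, and assume $r\le q$, since otherwise the bound is trivial.

Reveal message $1$, then $x_1$, then message $2$, then $x_2$, and so on. Each item is a function of the earlier items and one player's input. The two inputs are therefore conditionally independent at every stage. Let $\mathcal F_t$ be the information revealed up to and including $x_t$.

Let $Q_t$ project onto $r$ leading eigenvectors of $\mathbb E[x_{t+1}x_{t+1}^T\mid\mathcal F_t]$, and set
$$p_t=\big(\mathbb E\|Q_tx_{t+1}\|^2\big)^{1/2}.$$
Then $p_0=\sqrt{r/q}$. We claim that for $t\le\ell-2$,
$$p_{t+1}\le p_t+\sqrt{r/q}+\sqrt{C\ell M/(qr)}. \tag{A.1}$$

Let $\mathcal H$ consist of $\mathcal F_t$ and message $t+1$. The sender of that message holds $O_{t+2}$, whereas $x_{t+1}$ is determined by $\mathcal F_t$ and the other player's input. So given $\mathcal H$, the vector $x_{t+1}$ is independent of $O_{t+2}$ and has the same law as given $\mathcal F_t$. Its second moment matrix has trace one. Hence $x'=(I-Q_t)x_{t+1}$ satisfies $\mathbb E[x'x'^T\mid\mathcal H]\preceq I/r$.

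For a fixed matrix $A$, define
$$\psi(A)=\big(\mathbb E[\|Q_{t+1}Ax'\|^2\mid\mathcal H]\big)^{1/2}.$$
This is a seminorm with $\psi(A)\le\|A\|_F/\sqrt r$. Both $Q_{t+1}$ and $x'$ are functions of $\mathcal H$ and $x_{t+1}$. Conditional independence and the triangle inequality therefore give
$$p_{t+1}\le p_t+\big(\mathbb E\,\psi(O_{t+2})^2\big)^{1/2}.$$
The Haar average of $\psi^2$ is at most $r/q$. Also $I(O_{t+2};\mathcal H)\le\ell M$, because $O_{t+2}$ is independent of $x_1,\dots,x_t$ and the messages contain at most $\ell M$ bits. Coupling the conditional law of $O_{t+2}$ with Haar measure by the transportation inequality proves (A.1).

It follows that $p_{\ell-1}^2=O(\ell^2r/q)$. If $\|\hat x-x_\ell\|\le1/2$, the projection of $x_\ell$ onto the line through $\hat x$ has squared length at least $3/4$. That line is determined by $\mathcal F_{\ell-1}$, so the expected squared length is at most $p_{\ell-1}^2$. Markov's inequality finishes the proof. ∎

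### A.2 The constraint system

Under (M1), put $P=\lfloor n^{1/20}\rfloor$ and $\eta=1/4$. Under (M2), put $P=\lfloor\frac1{50}\log_2n\rfloor$ and $\eta=2^{-P-1}$. In both cases set
$$\ell=2P+2,\quad K=\lceil\ell\eta^{-4}\log n\rceil,\quad L=\ell K,\quad N=\frac{\varepsilon n}{3L},\quad q=\lfloor(1-\eta/2)N\rfloor,\quad k=Lq .$$
Up to constants and logarithmic factors, $L\le n^{0.1}$, $L^2\eta^{-4}\le n^{0.24}$, $\eta\ge n^{-0.02}$, and $q\ge n^{0.9}$.

Split $v\in\mathbb R^{k+1}$ into $v_0$ and layers $v^{(1)},\dots,v^{(L)}\in\mathbb R^q$, and write $v^{(0)}=v_0e$. The distribution is specified by independent Haar matrices $W_1,\dots,W_L\in SO(q)$. To generate $\xi$, draw a uniform layer $j$ and $\omega\sim N(0,I_q/q)$, and let
$$\langle\xi,v\rangle=\tfrac16\big\langle\omega,\ v^{(j)}-W_jv^{(j-1)}\big\rangle .$$
The vector with $z_0=1$ and $z^{(j)}=W_j\cdots W_1e$ satisfies every constraint. Its norm is $\zeta=\sqrt{L+1}$.

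By Chernoff bounds, w.h.p. every layer has between $(1-\eta/8)N$ and $(1+\eta/8)N$ examples. By the singular value bound quoted after (3.2), w.h.p. the matrix of vectors $\omega$ in each layer then has all $q$ singular values in $[\eta/16,3]$. With $D(v)=\sum_j\|v^{(j)}-W_jv^{(j-1)}\|^2\le4\|v\|^2$, this gives
$$(\eta/96)^2D(v)\le\|\Xi v\|^2\le\|v\|^2,\qquad\mathbb E\langle\xi,v\rangle^2=\frac{D(v)}{36k}.$$
Since $k\le n$, condition (3.1) holds with $\Lambda=256n/(k\eta^2)=O(\eta^{-2})$.

Choose $\gamma=\eta/(2000\sqrt{nL})$. Then $m=O(L^2\eta^{-4}\log^3n)$, so $d\le n^{5/4}$ for large $n$. Telescoping along the layers shows that every solution satisfies
$$\big\|v^{(L)}/v_0-W_L\cdots W_1e\big\|\le2\sqrt{L\,D(v)}\le\tfrac1{10}. \tag{A.2}$$

### A.3 Simulating the algorithm

We now show that the players of Lemma A.1 can simulate any algorithm within the budget.

**Splitting the epochs.** Fix the orders of the $P$ passes. We first find disjoint sets $I_A,I_B\subset\{1,\dots,n\}$, each of size at least $\eta n$, such that in every pass one set entirely precedes the other.

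Start with the first and last $\lfloor n/2\rfloor$ indices of the first pass. This suffices under (M1). Under (M2), process each later pass as follows. List the union of the two current sets, which have equal size, in the order of that pass. One set has at least half of its elements in the first half of the list, and the other has equally many in the second half. Keep only those elements. The final size is at least $\lfloor n/2\rfloor2^{-(P-1)}\ge\eta n$.

Each pass can now be cut into two intervals, one avoiding $I_B$ and the other avoiding $I_A$. Alice runs the algorithm on the former and Bob on the latter. They hand over its memory whenever control changes, and they announce its final memory. After padding with dummy messages, this is an alternating protocol with $\ell-1$ messages of $M=\lceil n^{3/2}\rceil$ bits. It remains to generate the examples.

**Hiding the inputs.** The players use shared randomness for all types, labels, layers, and vectors $\phi_i$ and $\omega_i$. They also share independent Haar matrices $U_1,\dots,U_L\in SO(q)$, and set $U_0=I$.

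Divide the layers into $\ell$ consecutive groups of $K$. The player who holds $O_i$ *owns* the layers of group $i$. Each player reads at most $(1-\eta)n$ distinct examples. So w.h.p. each reads at most $(1-7\eta/8)N\le q-h$ examples of every layer, where $h=\lfloor\eta q/4\rfloor$. The players abort if this fails. Otherwise, for each layer $j$, they publicly choose an $h$-dimensional subspace $E_j$ orthogonal to every $\omega_i$ of that layer read by the non-owner. This choice does not use the matrices $U_j$.

Let $\Pi_j$ project onto $U_j^TE_j$. Write $O_i=\exp Y_i$, with $Y_i$ skew-symmetric and $\|Y_i\|\le\pi$. Put $\nu=h(h-1)/(q(q-1))=\Theta(\eta^2)$. For a layer $j$ in group $i$, define
$$G_j=\exp\Big(\frac{\Pi_jY_i\Pi_j}{\nu K}\Big),\qquad W_j=U_jG_jU_{j-1}^T .$$

To form a constraint example of layer $j$, a player needs only $\omega$ and $W_j^T\omega$. The owner knows $W_j$. The non-owner reads only vectors $\omega\perp E_j$. For these, $G_j$ fixes $U_j^T\omega$, so $W_j^T\omega=U_{j-1}U_j^T\omega$ is public. Thus each player can generate all the examples that he or she reads.

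**The sample has the correct law.** Condition on the players' inputs, the shared data of the examples, $U_1,\dots,U_{j-1}$, and the subspace $U_j^TE_j$. Then $G_j$ is a fixed rotation that preserves this subspace. Hence $U_jG_j$ has the same conditional law as $U_j$. Averaging over the subspace shows that $W_j$ is Haar distributed, given the shared data of the examples and $W_1,\dots,W_{j-1}$. Apart from the event of aborting, the simulated sample therefore has exactly the law of Section A.2.

**A solution reveals $x_\ell$.** Given the inputs and the subspaces $E_j$, the $\Pi_j$ are independent uniform projections of rank $h$. On skew-symmetric matrices, the map $Y\mapsto\mathbb E[\Pi_jY\Pi_j]$ is self-adjoint and commutes with conjugation by $O(q)$. That action is irreducible, so the map is a scalar. Each map $Y\mapsto\Pi_jY\Pi_j$ is an orthogonal projection of rank $h(h-1)/2$, so comparing traces shows that the scalar is $\nu$.

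For skew-symmetric $Y$ we have $\|e^Y-I-Y\|\le\|Y\|^2/2$. Consequently
$$\big\|\mathbb EG_j-\exp(Y_i/K)\big\|\le\Big(\frac{\pi}{\nu K}\Big)^2 .$$
All these matrices have norm at most one, so the errors add along the product. Since $G_L\cdots G_1e$ and $x_\ell$ are unit vectors,
$$\mathbb E\|G_L\cdots G_1e-x_\ell\|^2\le2\big\|\mathbb E[G_L\cdots G_1]-O_\ell\cdots O_1\big\|\le\frac{2\pi^2\ell}{\nu^2K}=O\Big(\frac1{\log n}\Big). \tag{A.3}$$
This is the random product estimate of [8, 21].

Finally, $W_L\cdots W_1=U_LG_L\cdots G_1$. If the algorithm's output yields a solution $v$, then (A.2) and (A.3) show that $\hat x=U_L^Tv^{(L)}/v_0$ is within $1/2$ of $x_\ell$, except on an event of probability $o(1)$. By Lemma A.1, the probability of producing a solution is at most
$$O\big(\ell^{5/2}n^{3/4}/q\big)+o(1)\le n^{0.125+0.75-0.9+o(1)}+o(1)=o(1).$$
Together with Lemma 3.3, this proves Theorem 3.1(3) for (M1) and (M2). ∎
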